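# A Short Proof of Posterior Consistency for Calibrated Emulators: A Conjugacy Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Expensive computer models are routinely replaced by Gaussian process emulators whose parameters are fitted to data. Kejzlar, Son, Bhattacharya and Maiti supported this practice with a theorem asserting that the posterior of the physical process is consistent, uniformly over a compact set of plug-in parameters. We give a proof of about one page that uses no tests, sieves, or entropy bounds for function classes. A single Gaussian integral controls the bias, the spread, and the fitted noise of the posterior. The theorem as printed is false, because it barely restricts how the prior depends on its parameters. We supply the missing continuity condition and show that its modulus is sharp. We verify this condition for the kernels of the original paper, together with the prior positivity condition, which was supported there only numerically.

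***Keywords*—** Gaussian process, Posterior consistency, Empirical Bayes, Computer experiments, Conjugacy

## 1 Introduction

Predictions of physical quantities often combine noisy experiments with a few runs of an imperfect computer model. The framework of Kennedy and O'Hagan (2001) places Gaussian process (GP) priors on the computer model and on its discrepancy from reality. Kejzlar et al. (2021), henceforth KSBM, proposed plugging estimates of all remaining parameters into the resulting posterior. Their main result, Theorem 3 of that paper, asserts that this posterior is consistent uniformly over a compact parameter set.

KSBM extend the theorem of Schwartz (1965) along the lines of Choi and Schervish (2007). They then construct a sieve, bound its prior mass with tail inequalities for derivative processes (Ghosal and Roy, 2006), bound its entropy, and combine tests over a covering. The closest other result is that of van der Vaart and van Zanten (2011). They bound the posterior risk through small ball probabilities for a single GP prior and known noise level, again using sieves, entropy and tests. Tuo and Wu (2018) study the Kennedy–O'Hagan predictor for Matérn kernels. Teckentrup (2020) and Wynne et al. (2021) allow estimated hyperparameters, working with kernels of Sobolev type and conditions on the design.

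The posterior is Gaussian, however, and its second moment can be bounded directly. The contributions of this work are as follows.

a) We prove the consistency theorem from one-dimensional Gaussian integrals, a compactness argument, and a union bound over the parameter. The conclusion is stronger than that of KSBM, and the noise estimator need not be consistent.

b) We show that the printed theorem is false, so some hypothesis must be added. We add one, condition (C4) below. It is automatic for a finite parameter set, holds under Hölder dependence on the parameters, and has a sharp modulus.

c) We verify all conditions on the prior for squared exponential and tensor-product Matérn kernels.

Several ingredients are borrowed. The conjugate bias–variance calculation is classical; see Sniekers and van der Vaart (2015) for its use in empirical Bayes. The log-determinant measures complexity in Seeger et al. (2008). Lemma 1(iii) is a fixed-design form of the self-normalized bound of Abbasi-Yadkori et al. (2011). Restricting a prior integral to a neighborhood of the truth goes back to Schwartz (1965), and discretizing a hyperparameter is standard (Donnet et al., 2018). The simplification comes from observing that one noise-free prior integral dominates every term of the posterior risk.

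### 1.1 Outline of this paper

Section 2 recalls the model. Section 3 states the theorem, its two lemmas, and the application to standard kernels. Section 4 gives the counterexamples and treats the abstract Schwartz-type theorem of KSBM. The entire proof of the main theorem is in Appendices A–C.

## 2 Bayesian model for calibrated emulators

Let $t_1,t_2,\dots$ be arbitrary fixed inputs in $[0,1]^p$. The model is
$$y_i=\zeta(t_i)+\sigma\epsilon_i,\qquad \zeta(t)=f_m(t,\theta)+\delta(t),$$
where the $\epsilon_i$ are independent standard normal variables. The computer model $f_m$ and the discrepancy $\delta$ have independent priors $\mathcal{GP}(m_f,k_f)$ and $\mathcal{GP}(m_\delta,k_\delta)$ with hyperparameters $\phi$. The parameter $\lambda=(\theta,\phi)$ ranges over a compact set $\Upsilon\subset\mathbb R^d$.

As in KSBM, we condition on a fixed vector $\mathbf z$ of model runs $z_j=f_m(\tilde t_j,\tilde\theta_j)$, $j\le s$. Let $M_z$ and $K_z$ be its prior mean and covariance, and let $c(t)$ be its covariance with $f_m(t,\theta)$. Given $\mathbf z$, the process $\zeta$ is Gaussian with mean and covariance
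$$
\begin{aligned}
m_\lambda(t)&=m_f(t,\theta)+m_\delta(t)+c(t)^TK_z^{-1}(\mathbf z-M_z),\\
k_\lambda(t,t')&=k_f((t,\theta),(t',\theta))+k_\delta(t,t')-c(t)^TK_z^{-1}c(t').
\end{aligned}\tag{1}
$$
We write $\Pi_\lambda$ for its law on $C([0,1]^p)$, and $\Pi_\lambda(\cdot\mid\mathbf y,\sigma)$ for the posterior given $\mathbf y=(y_1,\dots,y_n)$ at noise scale $\sigma$. The main theorem does not use the special form (1).

The data are generated under the law $P_0$, with a continuous true process $\zeta_0$ and noise scale $\sigma_0>0$. Changing units, we take $\sigma_0=1$. The bold symbols $\boldsymbol\zeta$, $\boldsymbol\zeta_0$ and $\mathbf m_\lambda$ denote vectors of values at $t_1,\dots,t_n$, so that $\boldsymbol\epsilon=\mathbf y-\boldsymbol\zeta_0$ is standard normal under $P_0$. The Euclidean norm is $|\cdot|$, and $A\preceq B$ means that $B-A$ is positive semidefinite.

## 3 Theoretical analysis and posterior consistency

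For $\nu,\omega>0$, put
$$W_{\nu,n}=\Big\{\zeta:\frac1n\sum_{i=1}^n|\zeta(t_i)-\zeta_0(t_i)|\le\nu\Big\},\qquad B_\omega=\{\zeta:\|\zeta-\zeta_0\|_\infty<\omega\}.$$
Theorem 3 of KSBM asserts that, for every $\nu>0$,
$$\sup_{\lambda\in\Upsilon}\Pi_\lambda(W_{\nu,n}^C\mid\mathbf y,\hat\sigma_n)\longrightarrow0\quad\text{a.s. }P_0.\tag{2}$$
This gives consistency with any plug-in estimator taking values in $\Upsilon$. We refer to their hypotheses as **(H)**:

- $\zeta_0$ and each $m_\lambda$ are continuously differentiable, and each $k_\lambda$ has continuous mixed partial derivatives up to order four.
- The functions $\rho_0^2(\lambda)=\sup_t\operatorname{Var}_\lambda\zeta(t)$ and $\rho_i^2(\lambda)=\sup_t\operatorname{Var}_\lambda\partial_i\zeta(t)$, $1\le i\le p$, are continuous.
- $\Pi_\lambda(B_\omega)>0$ for all $\lambda$ and $\omega$, and $\hat\sigma_n\to\sigma_0$ a.s. $P_0$.

### 3.1 Posterior consistency

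We work with the posterior risk
$$R_n(\lambda,\sigma)=\int\frac1n|\boldsymbol\zeta-\boldsymbol\zeta_0|^2\,d\Pi_\lambda(\zeta\mid\mathbf y,\sigma).$$
The following theorem is proved in Appendix A.

**Theorem 1.** *Under assumptions (C1)–(C4) of Section 3.1.1,*
$$\sup_{\lambda\in\Upsilon}R_n(\lambda,\hat\sigma_n)\longrightarrow0\quad\text{a.s. }P_0,$$
*and (2) holds for every $\nu>0$. In particular, this is so under (H) and (C4), and under (H) alone when $\Upsilon$ is finite.*

#### 3.1.1 Assumptions for Theorem 1

Define the modulus of continuity
$$w(r)=\sup\{\|k_\lambda-k_{\lambda'}\|_\infty:\lambda,\lambda'\in\Upsilon,\ |\lambda-\lambda'|\le r\}.$$

**(C1)** $\Pi_\lambda(B_\omega)>0$ for all $\lambda\in\Upsilon$ and $\omega>0$.

**(C2)** There is $L<\infty$ with $\operatorname{Var}_\lambda(\zeta(t)-\zeta(t'))\le L|t-t'|^2$ for all $\lambda,t,t'$.

**(C3)** $0<\liminf\hat\sigma_n\le\limsup\hat\sigma_n<\infty$ a.s. $P_0$.

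**(C4)** The map $\lambda\mapsto m_\lambda$ is continuous in the supremum norm, and $w(r)=o(1/\log(1/r))$ as $r\to0$.

The hypotheses (H) imply (C1)–(C3). For (C2), integrate the gradient of $\zeta$ along the segment from $t$ to $t'$. The Minkowski and Cauchy–Schwarz inequalities then give $L=\max_\Upsilon\sum_{i=1}^p\rho_i^2$. Thus (C4) is the only addition, and Section 4 shows that it cannot be dropped.

Let $K_\lambda=(k_\lambda(t_i,t_j))_{i,j\le n}$, $S_\lambda=I-(I+K_\lambda)^{-1}$ and $\mathbf b_\lambda=\mathbf m_\lambda-\boldsymbol\zeta_0$. The proof rests on two nonnegative quantities,
$$D_n(\lambda)=\log\det(I+K_\lambda)+\mathbf b_\lambda^T(I+K_\lambda)^{-1}\mathbf b_\lambda,\qquad V_n(\lambda)=\boldsymbol\epsilon^TS_\lambda\boldsymbol\epsilon.$$
The first is deterministic, and the second measures how much noise the posterior fits. Lemma 1, proved in Appendix B, relates them to the prior and to the risk.

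**Lemma 1.** *For all $n$, $\lambda$, $\mathbf y$ and $\sigma>0$:*

(i) $\displaystyle\int e^{-|\boldsymbol\zeta-\boldsymbol\zeta_0|^2/2}\,d\Pi_\lambda(\zeta)=e^{-D_n(\lambda)/2}$;

(ii) $nR_n(\lambda,\sigma)\le\max(\sigma^2,\sigma^{-2})\,\{D_n(\lambda)+V_n(\lambda)\}$;

(iii) $\mathbb E_0\,e^{V_n(\lambda)/2}\le e^{D_n(\lambda)/2}$.

By (i), prior mass near $\zeta_0$ makes $D_n$ small. By (iii), $V_n$ is then small, and by (ii) so is the risk. Lemma 2, proved in Appendix C, makes the prior mass uniform in $\lambda$.

**Lemma 2.** *Assume (C1), (C2), and that $m_\lambda$ and $k_\lambda$ are continuous in $\lambda$ in the supremum norm. Then $\inf_{\lambda\in\Upsilon}\Pi_\lambda(B_\omega)>0$ for every $\omega>0$.*

**Remark 1.** For a single prior and known noise scale, Lemma 1 and Jensen's inequality give
$$\mathbb E_0R_n(\lambda,1)\le\frac{2D_n(\lambda)}n\le2\omega^2+\frac4n\log\frac1{\Pi_\lambda(B_\omega)}\qquad\text{for all }\omega>0.$$
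This is a fixed-design risk bound of the type obtained through tests by van der Vaart and van Zanten (2011).

**Prior conditions: standard kernels.** KSBM consider squared exponential kernels and tensor-product Matérn kernels with fixed smoothness greater than 2. They leave (C1) for the conditional covariance (1) to a numerical study. Appendix D proves it, and gives the following result.

**Corollary 1.** *Let each of $k_f$ and $k_\delta$ be one of these kernels, with amplitudes and length scales given by coordinates of $\phi$ that are positive on $\Upsilon$. Let $m_f$ and $m_\delta$ be jointly continuous in their inputs and $\phi$, and let the points $(\tilde t_j,\tilde\theta_j)$ be distinct. Then (C1), (C2) and (C4) hold for every continuous $\zeta_0$. Hence (2) holds for every design and every $\hat\sigma_n$ satisfying (C3).*

## 4 Counterexamples and general priors

Nothing in this section is used in the proof of Theorem 1.

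### 4.1 Sharpness of the continuity condition

Appendix B of KSBM derives almost sure limits for each fixed $\lambda$ and then passes to the supremum over $\Upsilon$. That passage is not valid under their hypotheses.

For a first example, fix a squared exponential kernel. Take $\zeta_0=0$, $\hat\sigma_n=1$, $m_0=0$, and $m_\lambda\equiv1/\lambda$ for $\lambda\in(0,1]$. Then (H) holds. The posterior covariance does not depend on $\lambda$, while the posterior mean $\lambda^{-1}(I+K)^{-1}\mathbf 1+S\boldsymbol\epsilon$ is unbounded. So the supremum in (2) equals 1 for every $n$.

Continuity in $\lambda$ does not suffice either, as we show in Appendix E.

**Proposition 1.** *For $p=2$ there is a model satisfying (H), with $m_\lambda\equiv0$ and $w(r)=O(1/\log(1/r))$, in which the convergence in (2) fails almost surely for some $\nu>0$.*

**Remark 2.** For $p=1$, the rate in (C4) can be weakened to $w(r)\to0$. The rate is used only in Step 2 of Appendix A, which can then be replaced as follows. Cut $[0,1]$ into $N=\lceil n^{3/4}\rceil$ equal intervals. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are constant over the inputs in each interval. By (C2),
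$$\operatorname{tr}\{(I-P)K_\lambda(I-P)\}=\mathbb E_\lambda|(I-P)(\boldsymbol\zeta-\mathbf m_\lambda)|^2\le nL/N^2\le Ln^{-1/2}.$$
Since $S_\lambda\preceq I$ and $S_\lambda\preceq K_\lambda$, we get $\sup_\lambda V_n(\lambda)\le2|P\boldsymbol\epsilon|^2+2Ln^{-1/2}|\boldsymbol\epsilon|^2$. This is $o(n)$ almost surely, by the strong law, the bound $\mathbb E_0e^{|P\boldsymbol\epsilon|^2/4}\le2^{N/2}$, and the Borel–Cantelli lemma.

### 4.2 The extension of Schwartz's theorem

Theorem 1 of KSBM is an abstract version of (2) for general priors and sets $U_n$, under prior mass, testing and noise conditions labeled (A1)–(A3). Its supremum fails too.

To see this, take $\zeta_0=0$ and $\hat\sigma_n=1$. For $\lambda\in(0,1]$, let $\Pi_\lambda$ put masses $\lambda$ and $1-\lambda$ on the constant functions 0 and 1, and let $\Pi_0=\Pi_1$. The conditions hold with $U_n=\{0\}$, the sieve $\{0,1\}$, and the test that rejects when the sample mean exceeds $1/2$. Yet for each $n$ the posterior mass of $U_n^C$ tends to 1 as $\lambda\downarrow0$.

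For each fixed $\lambda$ the statement is true. Appendix F gives a shortened form of Schwartz's argument.

**Proposition 2.** *Let $\Pi$ be any prior, let $U_n$ be measurable sets, and let $\hat\sigma_n\to1$ a.s. $P_0$. Assume:*

(i) *$\Pi(\sup_i|\zeta(t_i)-\zeta_0(t_i)|\le\omega)>0$ for all $\omega>0$.*

(ii) *There are tests $\Phi_n$, sets $\mathcal F_n$, and constants $C,c>0$ and $1<\tau<e^c$ such that*
$$\sum_n\mathbb E_0\Phi_n<\infty,\qquad\Pi(\mathcal F_n^C)\le Ce^{-cn},\qquad\sup_{\zeta\in\mathcal F_n\setminus U_n}\mathbb E_{\zeta,\tau}(1-\Phi_n)\le Ce^{-cn},$$
*where $\mathbb E_{\zeta,\tau}$ refers to data with mean function $\zeta$ and noise scale $\tau$.*

*Then $\Pi(U_n^C\mid\mathbf y,\hat\sigma_n)\to0$ a.s. $P_0$.*

Condition (A1) of KSBM implies (i), because its $i$th Kullback–Leibler divergence is at least $(\zeta(t_i)-\zeta_0(t_i))^2/2$. Their condition (A2) gives (ii) for all $\tau>1$ close enough to 1.

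## 5 Conclusion

Consistency of the empirical Bayes emulator follows from conjugacy and prior positivity, since one Gaussian integral bounds the whole posterior risk. For fixed parameters, this proves the theorem of KSBM under weaker hypotheses than theirs. Uniformity over a compact parameter set is false under the printed hypotheses and true under (C4), which holds for their standard kernels. We have kept the model runs fixed, as they do, and have not considered a growing number of runs.

## Appendix A: Proof of Theorem 1

**Step 1)** Put $D_n^*=\sup_\lambda D_n(\lambda)$. Restricting the integral in Lemma 1(i) to $B_\omega$ gives
$$D_n^*\le n\omega^2-2\log\inf_\lambda\Pi_\lambda(B_\omega).$$
The last term is finite by Lemma 2 and does not depend on $n$. Since $\omega$ is arbitrary, $D_n^*=o(n)$.

**Step 2)** Fix $\eta>0$. As $\Upsilon\subset\mathbb R^d$ is bounded, it contains an $e^{-\eta n}$-net $\Upsilon_n$ with at most $Ce^{d\eta n}$ points. Lemma 1(iii), Markov's inequality and a union bound give
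$$P_0\Big(\max_{\lambda\in\Upsilon_n}V_n(\lambda)>D_n^*+2(d+1)\eta n\Big)\le Ce^{-\eta n},$$
which is summable. Moreover,
$$S_\lambda-S_{\lambda'}=(I+K_{\lambda'})^{-1}(K_\lambda-K_{\lambda'})(I+K_\lambda)^{-1}$$
has operator norm at most $n\|k_\lambda-k_{\lambda'}\|_\infty$. By the Borel–Cantelli lemma, almost surely for all large $n$,
$$\sup_{\lambda\in\Upsilon}V_n(\lambda)\le D_n^*+2(d+1)\eta n+n\,w(e^{-\eta n})\,|\boldsymbol\epsilon|^2.$$
Here $n\,w(e^{-\eta n})\to0$ by (C4), and $|\boldsymbol\epsilon|^2/n\to1$ almost surely. Letting $\eta\downarrow0$ along a sequence yields $\sup_\lambda V_n(\lambda)=o(n)$ almost surely.

**Step 3)** Lemma 1(ii) holds for every $\mathbf y$ and $\sigma$, so we may substitute $\sigma=\hat\sigma_n$. Steps 1 and 2 and (C3) then give $\sup_\lambda R_n(\lambda,\hat\sigma_n)\to0$ almost surely. On $W_{\nu,n}^C$ we have $n^{-1}|\boldsymbol\zeta-\boldsymbol\zeta_0|^2>\nu^2$ by the Cauchy–Schwarz inequality. Therefore
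$$\Pi_\lambda(W_{\nu,n}^C\mid\mathbf y,\hat\sigma_n)\le R_n(\lambda,\hat\sigma_n)/\nu^2,$$
and (2) follows. ∎

## Appendix B: Proof of Lemma 1

Choose an orthonormal eigenbasis of $K_\lambda$, with eigenvalues $\kappa_i\ge0$. Let $x_i$, $b_i$ and $e_i$ be the coordinates of $\boldsymbol\zeta-\boldsymbol\zeta_0$, $\mathbf b_\lambda$ and $\boldsymbol\epsilon$ in this basis. Under the prior the $x_i$ are independent $N(b_i,\kappa_i)$, and under $P_0$ the $e_i$ are independent $N(0,1)$. Also,
$$D_n=\sum_i\Big\{\log(1+\kappa_i)+\frac{b_i^2}{1+\kappa_i}\Big\},\qquad V_n=\sum_i\frac{\kappa_ie_i^2}{1+\kappa_i}.$$
Parts (i) and (iii) follow by multiplying the one-dimensional integrals
$$\mathbb E_\lambda\exp\Big(-\frac{x_i^2}2\Big)=\frac1{\sqrt{1+\kappa_i}}\exp\Big(-\frac{b_i^2}{2(1+\kappa_i)}\Big),\qquad\mathbb E_0\exp\Big(\frac{\kappa_ie_i^2}{2(1+\kappa_i)}\Big)=\sqrt{1+\kappa_i}.$$

For (ii), put $v=\sigma^2$. The likelihood is proportional to $\prod_i\exp\{-(e_i-x_i)^2/(2v)\}$, so the posterior of $x_i$ is
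$$N\Big(\frac{vb_i+\kappa_ie_i}{v+\kappa_i},\ \frac{v\kappa_i}{v+\kappa_i}\Big).$$
Its mean is a convex combination of $b_i$ and $e_i$. Its second moment is therefore at most
$$\frac{vb_i^2+\kappa_ie_i^2+v\kappa_i}{v+\kappa_i}\le\max(v,v^{-1})\,\frac{b_i^2+\kappa_ie_i^2+\kappa_i}{1+\kappa_i}.$$
Sum over $i$ and use $\kappa/(1+\kappa)\le\log(1+\kappa)$. ∎

## Appendix C: Proof of Lemma 2

We use Kolmogorov's tightness criterion (Kallenberg, 2002, Corollary 16.9). It states that continuous processes $X_j$ are tight in $C([0,1]^p)$ if the variables $X_j(0)$ are tight and $\mathbb E|X_j(t)-X_j(t')|^a\le C|t-t'|^{p+b}$ for some $a,b,C>0$ independent of $j$.

By compactness, choose $\lambda_j\to\lambda$ in $\Upsilon$ along which $\Pi_{\lambda_j}(B_\omega)$ tends to the infimum. By (C2) and normality, the centered processes satisfy the criterion with $a=2p$ and $b=p$. Their covariances converge, and $m_{\lambda_j}\to m_\lambda$ uniformly, so $\Pi_{\lambda_j}\to\Pi_\lambda$ weakly. Since $B_\omega$ is open, $\lim_j\Pi_{\lambda_j}(B_\omega)\ge\Pi_\lambda(B_\omega)>0$. ∎

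## Appendix D: Proof of Corollary 1

Each of the kernels $k\in\{k_f,k_\delta\}$ is stationary with an everywhere positive spectral density $\varphi$. Hence every nonzero finite signed measure $\mu$ satisfies
$$\iint k\,d\mu\,d\mu=\int|\hat\mu(\xi)|^2\varphi(\xi)\,d\xi>0.\tag{3}$$

**Step 1)** By (3), $K_z$ is invertible whenever the amplitudes and length scales are positive. On this open parameter set, (1) shows that $k_\lambda(t,t')$ is twice continuously differentiable in $(\lambda,t,t')$. Compactness gives $w(r)=O(r)$. It also bounds the mixed derivatives in $(t,t')$ uniformly, which gives (C2). The mean $m_\lambda(t)$ is jointly continuous on $\Upsilon\times[0,1]^p$, so (C4) holds.

**Step 2)** The support of a centered Gaussian law on a separable Banach space is a closed linear subspace (van der Vaart and van Zanten, 2008, Lemma 5.1). Suppose the support of $\delta-m_\delta$ were a proper subspace of $C([0,1]^p)$. The Hahn–Banach and Riesz theorems would give $\mu\ne0$ with $\int(\delta-m_\delta)\,d\mu=0$ almost surely, contradicting (3).

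Thus $P(\|\delta-g\|_\infty<\omega)>0$ for every continuous $g$. Given $\mathbf z$, the process $f_m(\cdot,\theta)$ is continuous and independent of $\delta$. Taking $g=\zeta_0-f_m(\cdot,\theta)$ and averaging over $f_m$ proves (C1). ∎

## Appendix E: Proof of Proposition 1

We build a family of kernels that contains one adapted to each sign pattern of the noise. Take $\zeta_0=0$, $m_\lambda=0$ and $\hat\sigma_n=1$. Any such family has the form (1): choose $k_\delta=k_\lambda$, zero means, $k_f\equiv1$, and a single run $z_1=0$.

**Step 1) Construction.** Order the inputs so that, for $n=4^j$ with $j\ge1$, the first $n$ form the grid $2^{-j-1}\{1,\dots,2^j\}^2$. This is possible because the grids are nested. Let $\psi$ be smooth and supported in the open disc of radius $1/2$ about the origin, with $0\le\psi\le1=\psi(0)$. For $\mathbf u\in\{-1,1\}^n$, put
$$g_{\mathbf u}(t)=2^{-j}\sum_{i=1}^nu_i\,\psi\big(2^{j+1}(t-t_i)\big),\qquad h(t)=\psi\big(4(t-(\tfrac78,\tfrac78))\big).$$
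The $n+1$ bumps appearing here have disjoint supports. Hence
$$g_{\mathbf u}(t_i)=u_i/\sqrt n\ \ (i\le n),\qquad\|g_{\mathbf u}\|_\infty^2=1/n,\qquad\|\partial_ag_{\mathbf u}\|_\infty=2\|\partial_a\psi\|_\infty\ \ (a=1,2).$$
List all sign vectors of lengths $4,16,64,\dots$ as $\mathbf u_1,\mathbf u_2,\dots$, in order of length. Set $\Upsilon=\{0\}\cup\{1/l:l\ge1\}$ and
$$k_0(t,t')=e^{-|t-t'|^2/2}+h(t)h(t'),\qquad k_{1/l}(t,t')=k_0(t,t')+g_{\mathbf u_l}(t)g_{\mathbf u_l}(t').$$

**Step 2) The hypotheses.** Every kernel is smooth. The quantities $\rho_0^2=2$ and $\rho_a^2=1+16\|\partial_a\psi\|_\infty^2$ do not depend on $\lambda$. Each prior is a squared exponential process plus an independent continuous process, so prior positivity follows as in Step 2 of Appendix D. Thus (H) holds.

If $\mathbf u_l$ has length $n$, then $l\le2^{n+1}$. For $\lambda'<\lambda=1/l$ in $\Upsilon$, we therefore have
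$$\|k_\lambda-k_{\lambda'}\|_\infty\le\frac2n,\qquad\lambda-\lambda'\ge\frac1{l(l+1)}\ge2^{-2n-3}.$$
It follows that $w(r)=O(1/\log(1/r))$.

**Step 3) Failure of (2).** For $n=4^j$, choose the $\lambda$ whose sign vector is $u_i=\operatorname{sign}\epsilon_i$. Then $K_\lambda\succeq\mathbf u\mathbf u^T/n$. Inversion reverses the matrix order, so $S_\lambda\succeq\mathbf u\mathbf u^T/(2n)$. The posterior mean $\boldsymbol\mu=S_\lambda\boldsymbol\epsilon$ thus satisfies, almost surely,
$$\boldsymbol\epsilon^T\boldsymbol\mu\ge\frac1{2n}\Big(\sum_i|\epsilon_i|\Big)^2=\Big(\frac1\pi+o(1)\Big)n.$$
Choose $M>0$ with $\mathbb E_0[\epsilon_1^2\,1\{|\epsilon_1|>M\}]<1/100$. Since $|\boldsymbol\mu|\le|\boldsymbol\epsilon|$, almost surely for large $j$,
$$\boldsymbol\epsilon^T\boldsymbol\mu\le M\sum_i|\mu_i|+|\boldsymbol\epsilon|\Big(\sum_i\epsilon_i^2\,1\{|\epsilon_i|>M\}\Big)^{1/2}\le M\sum_i|\mu_i|+\frac n{10}.$$
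Hence $n^{-1}\sum_i|\mu_i|>\nu:=1/(5M)$ for large $j$.

Viewed in $\mathbb R^n$, the set $W_{\nu,n}$ is convex and excludes $\boldsymbol\mu$, so it cannot contain both $\boldsymbol\mu+\mathbf x$ and $\boldsymbol\mu-\mathbf x$. The posterior is symmetric about $\boldsymbol\mu$, and therefore gives $W_{\nu,n}^C$ mass at least $1/2$. ∎

## Appendix F: Proof of Proposition 2

Put $J_n(A,\sigma)=\int_A\exp\{-|\mathbf y-\boldsymbol\zeta|^2/(2\sigma^2)\}\,d\Pi$, which is nondecreasing in $\sigma$. With $\mathcal F$ denoting the whole parameter space, the posterior mass of $U_n^C$ is $J_n(U_n^C,\hat\sigma_n)/J_n(\mathcal F,\hat\sigma_n)$.

**Step 1)** On the set in (i), $|\mathbf y-\boldsymbol\zeta|\le|\boldsymbol\epsilon|+\omega\sqrt n$. Since $|\boldsymbol\epsilon|^2/n\to1$, $\hat\sigma_n\to1$, and $\omega$ is arbitrary, the denominator is at least $e^{-n/2-o(n)}$ almost surely.

**Step 2)** Let $2\gamma=c-\log\tau>0$ and $T_n=(1-\Phi_n)\,e^{|\boldsymbol\epsilon|^2/2}J_n(U_n^C,\tau)$. Fubini's theorem and (ii) give
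$$\mathbb E_0T_n=\tau^n\int_{U_n^C}\mathbb E_{\zeta,\tau}(1-\Phi_n)\,d\Pi\le2Ce^{-2\gamma n}.$$
So $\sum_n(\Phi_n+e^{\gamma n}T_n)$ has finite mean, and its terms tend to zero almost surely. Since $\hat\sigma_n\le\tau$ eventually, the numerator is eventually at most $e^{-\gamma n-|\boldsymbol\epsilon|^2/2}$. The ratio is thus at most $e^{-\gamma n+o(n)}$, which tends to zero. ∎
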